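# Vapnik-Chervonenkis dimension beyond W log W for sigmoid networks of fixed depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piecewise linear networks with $W$ parameters and a fixed number of layers have VC dimension $O(W\log W)$. We show that this law fails for the standard sigmoid, the error function and every other activation function with an exponential tail, provided the weights are unrestricted and there are at least four hidden layers. The VC dimension can then be $\Omega(W\log W\,(\log\log W)^{1/4})$. We give a self-contained method for turning real-rooted polynomials with small shallow circuits into networks of large VC dimension. We apply it to a recent counterexample to the real $\tau$-conjecture, which is quoted and not reproved. The method also shows that an upper bound $O(W\log^A W)$ at every fixed depth, with $A$ independent of the depth, would imply that the permanent has no real circuits of polynomial size.

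## 1. Introduction

Hole (1996) estimates the VC dimension of real valued networks in two ways. For one hidden layer of piecewise linear nodes he counts linear pieces, and arrives at the scaling law $m\sim W\ln W$ for the sample size. For a one-input network of error function nodes he counts zeros of exponential sums, and obtains a bound linear in $W$. For the standard sigmoid he has to pass to piecewise linear approximations, and this requires bounded output weights.

The first method has since been carried to every fixed depth. It is natural to ask whether smooth sigmoids obey the same $W\ln W$ law, with the second method supplying the proof. We show that they do not. Our main result (theorem 3) reads as follows:

> Let the activation function have an exponential tail, and let the weights be unrestricted. If $L\ge4$ and $W/L$ exceeds an absolute constant, then some architecture with at most $W$ parameters and at most $L$ hidden layers has VC dimension at least
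> $$c\,WL\,\log\frac WL\,\Big(\log\log\frac WL\Big)^{1/4}.$$
> The inputs may be taken Boolean. For $L\ge6$ one may instead use a single real input.

To compare with earlier work, piecewise polynomial networks of fixed depth have VC dimension $O(W\log W)$ (Bartlett, Maiorov and Meir 1998). Piecewise linear networks have VC dimension $O(WL\log W)$, and the order $WL\log(W/L)$ is reached (Bartlett, Harvey, Liaw and Mehrabian 2019). For $4\le L\le W^{0.99}$, our bound therefore exceeds the best possible piecewise linear value by an unbounded factor.

For the standard sigmoid with $U$ nodes, Karpinski and Macintyre (1997) give the upper bound $O(W^2U^2)$. Koiran and Sontag (1997) reach $W^2$ using unbounded depth. At fixed depth, I know of no earlier lower bound exceeding the order $W\log W$ obtained by Maass (1994). Separations between sigmoid and threshold circuits for particular Boolean functions are given by Li, Reichman, Williams and Wu (2026).

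The factor $(\log\log)^{1/4}$ comes from one outside result, stated below as theorem 2. It is taken from a recent preprint, cited as [NP], which disproves the real $\tau$-conjecture of Koiran (2011). Theorem 3 and its corollaries depend on it, while theorems 1 and 4 do not. A polynomial with many roots does not by itself shatter anything, and we assume nothing about how the roots are spaced. Our main step is to read many independent bits off an arbitrary set of positive roots, all at the same time (lemma 3).

The plan of storing many bits in each weight and decoding them with one shared subnetwork is that of Koiran and Sontag (1997) and Bartlett, Maiorov and Meir (1998). The weights we use are very large, and we prove nothing about networks with fewer than four hidden layers beyond the count of sign changes in section 9.

On notation: We write $[K]=\{1,\dots,K\}$, and $1[\cdot]$ for an indicator function. Logarithms are natural. The $l$-fold iterate of a map $G$ is denoted $G^l$, with $G^0$ the identity.

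Sections 2 to 5 develop the general construction, and section 6 gives the lower bound. Consequences follow in sections 7 to 10. Three of the proofs are placed in appendices.

## 2. Networks and sparse circuits

Let $\sigma:\mathbf R\to\mathbf R$ be continuous. The *architecture* $(n_1,\dots,n_\ell)$ has $\ell$ hidden layers with the indicated numbers of nodes, followed by one output node. Layer $0$ consists of the inputs. Each hidden node applies $\sigma$ to an affine combination of the preceding layer. The output is an affine combination of layer $\ell$. The coefficients of all these combinations are the *parameters*, and they are arbitrary real numbers.

A finite set $T$ of inputs is *shattered* if for every $y:T\to\{-1,1\}$ some choice of parameters gives an output $f$ with $yf>0$ on $T$. In that case $\mathrm{card}(T)$ is a lower bound both for the VC dimension and for the pseudo dimension.

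We say that $\sigma$ has an *exponential tail* if there are real numbers $a_m,b_m,c_m,d_m$ such that
$$a_m\,\sigma(b_mt+c_m)+d_m\to e^t\qquad(m\to\infty)\tag{1}$$
uniformly on bounded sets.

For the logistic function $\sigma(t)=1/(1+e^{-t})$ we have $e^m\sigma(t-m)\to e^t$. This also covers $\tanh$, and the same shift works for softplus, ELU and SiLU. If $\Phi$ is the normal distribution function, then $\Phi(-s)\sim e^{-s^2/2}/(s\sqrt{2\pi})$ as $s\to\infty$, and so
$$\Phi(-m+t/m)/\Phi(-m)\to e^t.$$
This covers the error function, and the same substitution works for GELU. **From now on $\sigma$ is assumed to have an exponential tail.**

A real polynomial $R$ in one variable has *level $\Delta$ and size $S$* if there are real vector spaces $V_0,\dots,V_\Delta$ of polynomials such that

(i) $V_0$ is spanned by at most $S$ monomials, of arbitrary degrees;

(ii) for $i\ge1$, the space $V_i$ is spanned by at most $S$ products, each having between $1$ and $S$ factors from $V_{i-1}$;

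(iii) $R\in V_\Delta$.

In particular, a sum of $k$ products of $r$ polynomials with at most $t$ monomials each has level $1$ and size $krt$.

## 3. Computation in the limit

Fix a finite input set $T$. A finite family $\mathcal G$ of real functions on $T$ is *attained* by $(n_1,\dots,n_\ell)$ if the following holds. For each $\epsilon>0$ there is one choice of parameters for which every $g\in\mathcal G$ is within $\epsilon$, on $T$, of some affine combination of layer $\ell$.

We use two consequences of the definition without further comment. Affine combinations of members may be added to an attained family. A memberwise limit of families attained by the same architecture is attained by that architecture.

**Lemma 1.** *Let $\mathcal G$ be attained by $(n_1,\dots,n_\ell)$. Form a new family from items of the following two kinds, with total cost at most $n$:*

*(a) the function $e^g\,1[h=0]$, where $g,h\in\mathcal G$ and $h\ge0$, at cost $1$;*

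*(b) finitely many polynomials of degree at most $r$ in one function $g\in\mathcal G$, at cost $r$ for all of them together.*

*Then the new family is attained by $(n_1,\dots,n_\ell,n)$.*

*Proof.* Consider first a family $e^{g_1},\dots,e^{g_n}$ with $g_i\in\mathcal G$. Choose affine combinations $\tilde g_i$ of layer $\ell$ so close to $g_i$ that $e^{\tilde g_i}$ is within $\epsilon/2$ of $e^{g_i}$ on $T$. Let the new node number $i$ compute $\sigma(b_m\tilde g_i+c_m)$. By (1), for large $m$ an affine function of this node is within $\epsilon/2$ of $e^{\tilde g_i}$. So this family is attained.

Now let $\eta>0$. The function $e^{g-h/\eta}$ tends to $e^g1[h=0]$ as $\eta\to0$. If $q$ is a polynomial of degree at most $r$, then $q((e^{\eta g}-1)/\eta)$ is an affine combination of $e^{\eta g},\dots,e^{r\eta g}$, and it tends to $q(g)$. Use the same $\eta$ for all items and pass to the limit. ■

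By (b), a function can be *carried* to the next layer at cost $1$.

**Lemma 2.** *Let $u_1,v_1,\dots,u_r,v_r$ belong to an attained family, where $1\le r\le S$. Then the real and imaginary parts of $\prod_{s=1}^r(u_s+iv_s)$ are attained using two more layers, at cost at most $4S^3$ in each. Several products may be formed, and other functions carried, at the same time. The costs then add.*

*Proof.* We begin with a real product $g_1\cdots g_r$. Put
$$q(y)=\sum_{a=1}^r\frac{(-1)^{a-1}y^a}{a},\qquad E(z)=\exp\sum_{s=1}^r q(zg_s).$$
Since $q(y)=\log(1+y)+O(y^{r+1})$, we have $E(z)=\prod_s(1+zg_s)+O(z^{r+1})$. The coefficient of $z^r$ in $E$ is therefore the desired product:
$$g_1\cdots g_r=\lim_{\eta\to0}\frac1{r!\,\eta^r}\sum_{l=0}^r(-1)^{r-l}\binom rl E(l\eta).$$
For fixed $\eta$, lemma 1(b) gives all the functions $q(l\eta g_s)$ in one layer, at cost $r^2$. Lemma 1(a), with $h=0$, gives all the $E(l\eta)$ in the next layer, at cost $r+1$. Now let $\eta\to0$.

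For the complex product, note that $\prod_s(u_s+zv_s)$ has degree at most $r$ in $z$. Lagrange interpolation gives complex constants $\lambda_0,\dots,\lambda_r$, depending only on $r$, such that
$$\prod_s(u_s+iv_s)=\sum_{l=0}^r\lambda_l\prod_s(u_s+lv_s).$$
Thus $r+1$ real products suffice. The two costs are $(r+1)r^2$ and $(r+1)^2$, both at most $4S^3$. ■

Both devices in this proof are familiar in algebraic complexity. See Shpilka and Wigderson (2001) for products through power sums, and Hrubeš (2013) for real parts of complex products. Hrubeš also relates the real $\tau$-conjecture to the values of a polynomial along rays.

## 4. Reading bits from real roots

Throughout this section, $B\ge1$ is an integer, and $R$ is a real polynomial of degree
$$Z\ge19\cdot12^B$$
whose roots are all real and positive. For $1\le j\le B+1$ and $w\in\mathbf R$, put
$$\alpha_j=12^{\,j-B-1},\qquad Q_j(w)=\operatorname{Im}R(-e^{w+i\alpha_j}).$$
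We are thus evaluating $R$ along $B+1$ rays close to the negative axis, at the common distance $e^w$ from the origin.

**Lemma 3.** *There is a real constant $\Lambda$ such that the map $G=\Lambda Q_{B+1}$ has the following property. For every $J\ge1$ and every array of signs $y_{lj}$, with $l\in[J]$ and $j\in[B]$, there is a $w\in\mathbf R$ such that*
$$y_{lj}\,Q_j\big(G^{l-1}(w)\big)>0\qquad\text{for all }l,j.$$

The proof is given in Appendix 1. The point is that the argument of $R$ turns along all these rays at a common speed, multiplied by a factor comparable to $\alpha_j$. However irregular that speed may be, the signs of $Q_1,\dots,Q_B$ behave like successive digits. None of the $Q_j$ needs the value of another, so they can all be computed in parallel.

**Lemma 4.** *Suppose in addition that $R$ has level $\Delta\ge1$ and size $S$, and put $D=8(B+1)S^4$. Let $T$ be a finite input set with an injective map*
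$$(u,v,c):T\to[K]\times[K]\times[JB].$$
*Suppose that the family*
$$1[u=1],\ \dots,\ 1[u=K],\quad v,\quad v^2,\quad c\tag{2}$$
*is attained by $(n_1,\dots,n_\ell)$, where $\ell\ge0$. Then $T$ is shattered by the architecture*
$$(n_1,\dots,n_\ell,\ K+2,\ D,\dots,D),$$
*in which $D$ occurs $(2\Delta+1)J$ times.*

The proof is given in Appendix 2. The pair $(u,v)$ selects one of $K^2$ stored real numbers, and $c$ selects one of the $JB$ bits held by that number.

## 5. Reduction to real roots

**Theorem 1.** *Let $\sigma$ have an exponential tail, and let $B\ge1$. Suppose that some real polynomial of level $\Delta\ge1$ and size $S$ has degree at least $19\cdot12^B$ and only positive real roots. Put $D=8(B+1)S^4$, and let $K,J\ge1$ satisfy $JB<2^K$.*

*Then there is an architecture with $1+(2\Delta+1)J$ hidden layers and at most*
$$50(K^2+\Delta JD^2)$$
*parameters which shatters $K^2JB$ Boolean input vectors. With two more hidden layers and the same bound on the parameters, there is a one-input architecture which shatters $K^2JB$ real numbers.*

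*Proof.* Encode $(u,v,c)\in[K]\times[K]\times[JB]$ by $3K$ bits: the $u$-th unit vector, the $v$-th unit vector, and $c$ written in binary. All the functions (2) are affine in these bits, so lemma 4 applies with $\ell=0$.

The first hidden layer has $(K+2)(3K+1)\le12K^2$ parameters. The remaining layers, including the output node, have
$$D(K+3)+\big((2\Delta+1)J-1\big)D(D+1)+D+1\le2K^2+8\Delta JD^2\tag{3}$$
parameters. This proves the first statement. The one-input statement is proved in Appendix 3. ■

Every polynomial of degree $Z$ has level $1$ and size $Z+1$. Using only this, $B$ is of order $\log S$, and theorem 1 gives the familiar order $WL\log(W/L)$. Any family of such polynomials whose degree is superpolynomial in $S$, at a fixed level, improves on it.

## 6. The lower bound

The following is Corollary 5.2 of [NP].

**Theorem 2 ([NP]).** *There is a constant $C_0$ such that, for every sufficiently large $N$, some real polynomial of degree $2^N-1$ has $2^N-1$ distinct positive roots and is a sum of $k$ products of $r$ polynomials with at most $t$ monomials each, where*
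$$\log(krt)\le C_0\,N/(\log N)^{1/4}.$$

Such a polynomial has level $1$ and size $S=krt$. In theorem 1 it may be used with any $B$ satisfying $1\le B\le N/4-2$, since then $19\cdot12^B\le19\cdot2^{N-8}\le2^N-1$.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\sigma$ have an exponential tail, let $L\ge4$, and let $W\ge CL$. Then some architecture with unrestricted real weights, at most $W$ parameters and at most $L$ hidden layers shatters at least*
$$c\,WL\,\log\frac WL\,\Big(\log\log\frac WL\Big)^{1/4}$$
*Boolean input vectors. If $L\ge6$, the same bound holds for an architecture with a single real input.*

*Proof.* Put $x=W/L$. All the estimates below hold once $x$ exceeds an absolute constant. Let
$$N=\Big\lfloor\frac{\log x\,(\log\log x)^{1/4}}{20C_0}\Big\rfloor,\qquad B=\lfloor N/4\rfloor-2.$$
We have $\log N\ge\frac12\log\log x$, so theorem 2 provides a polynomial of level $1$ and size $S\le x^{1/10}$. Hence
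$$D=8(B+1)S^4\le\sqrt x/10.$$

Take $K=\lfloor\sqrt W/10\rfloor$. Take $J=\lfloor(L-1)/3\rfloor$ for Boolean inputs and $J=\lfloor(L-3)/3\rfloor$ for a single input. In both cases $L/8\le J\le L$. Moreover $JB\le W\log^2W<2^K$.

Theorem 1 now gives an architecture with at most $L$ hidden layers and at most
$$50K^2+50JD^2\le W/2+Lx/2=W$$
parameters. It shatters $K^2JB$ points, and this number is at least an absolute constant times $WLN$. ■

## 7. Interpretation

We now translate theorem 3 into the language of Hole (1996). Take one of its architectures, with a shattered set $T$ of $d$ points. Apply $\tanh$ at the output node, and let $F$ be the resulting function class. By scaling the output weights, we can bring a member of $F$ arbitrarily close on $T$ to any prescribed function $T\to\{-1,1\}$. This has three consequences.

*Approximation does not help.* Hole's $VC_\delta$ dimension allows $F$ to be replaced by any class which approximates each member uniformly within $\delta$. For $\delta<1$, every such class still realizes all sign patterns on $T$. Thus $VC_\delta dim(F^+)\ge d$.

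*No bound of Hole's format holds for $m<d/2$.* Use the sharp criterion, under which $f$ errs at $p$ when $|f(p)-f_0(p)|>\kappa$. Let the inputs be uniform on $T$, and let $f_0=1$. Consider a learning algorithm which returns a member of $F$ close to $1$ on the $m$ training points and close to $-1$ on the rest of $T$. For any prescribed positive training tolerance, it can be made to have training error zero on every sample. Its global error nevertheless exceeds $1/2$ for every test tolerance $\kappa\le1$. So the conditional probability of bad generalization, given successful training, equals one.

*No choice of algorithm avoids the loss.* Let $0<\kappa<1$, and consider all targets $f_0:T\to\{-1,1\}$. Each is matched within $\kappa$ by a member of $F$. A prediction within $\kappa$ of $f_0(p)$ has the correct sign. By Ehrenfeucht, Haussler, Kearns and Valiant (1989), any algorithm which achieves error $\epsilon\le1/8$ with probability $0.99$, for all these targets and all distributions on $T$, needs $\Omega(d/\epsilon)$ examples.

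For four hidden layers, the ratio $d/(W\ln W)$ is unbounded. In each of the three senses, the $W\ln W$ law therefore fails for tanh and error function networks of that depth with unrestricted weights.

## 8. First example

Here we ask how many parameters are needed to represent all Boolean functions of $n$ variables. A piecewise polynomial architecture of fixed depth needs $\Omega(2^n/n)$ parameters, since its VC dimension must be at least $2^n$.

**Corollary 1.** *Let $\sigma$ have an exponential tail. There is an architecture with unrestricted real weights, five hidden layers and*
$$O\Big(\frac{2^n}{n(\log n)^{1/4}}\Big)$$
*parameters which shatters the whole cube $\{0,1\}^n$.*

*Proof.* Let $n$ be large. Apply theorem 2 with $N=\lfloor c_1n(\log n)^{1/4}\rfloor$, where the constant $c_1>0$ is so small that $S\le2^{n/20}$. Let $B=2^\beta$ be the largest power of two not exceeding $N/4-2$. Then $D\le2^{n/4}$. Put $J=1$ and $K=2^{\lceil(n-\beta)/2\rceil}$.

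Divide the $n$ input bits into one group of $\beta$ bits and two groups of at most $\lceil(n-\beta)/2\rceil$ bits. Reading the groups in binary and adding one defines $c\in[B]$ and $u,v\in[K]$. These are affine functions of the input, and together they determine it.

Each $1[u=a]$ is a polynomial in $u$ of degree less than $K$. By lemma 1(b), the family (2) is attained by one layer of $K+3$ nodes. Lemma 4 adds four layers. The number of parameters is $O(Kn+K^2+D^2)=O(2^n/B)$. ■

## 9. Second example

Hole's bound for error function networks rests on the fact that a network with one input and one hidden layer has few zeros. With three hidden layers there is not even a polynomial bound.

**Corollary 2.** *Let $\sigma$ have an exponential tail. There is an absolute constant $c>0$ such that, for all large $n$, some one-input network with unrestricted real weights and three hidden layers of $n$ nodes changes sign at least $n^{c(\log\log n)^{1/4}}$ times.*

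*Proof.* Let $R$ be the polynomial of theorem 2. Its roots are simple, so we can choose a set $T$ of $2^N$ real numbers $p$ on which $R(e^p)$ alternates in sign. By lemma 1, one layer of $S$ nodes attains the required monomials $e^{\nu p}$. By lemma 2, two more layers of $4S^4$ nodes attain $R(e^p)$. A close enough approximation has the same signs on $T$. We may take $N=\lfloor c_1\log n\,(\log\log n)^{1/4}\rfloor$, with $c_1$ so small that $4S^4\le n$. ■

## 10. Upper bounds and the permanent

One may still hope that the $W\log W$ law fails only by a fixed power of $\log W$. Theorem 1 shows that a proof of this would settle a central problem of algebraic complexity.

**Theorem 4.** *Let $\sigma$ have an exponential tail, let $\Delta\ge2$ be an integer, and let $0\le A<\Delta$. Suppose that all architectures with unrestricted real weights, $2\Delta+2$ hidden layers and $W$ parameters have VC dimension $O(W\log^AW)$ on Boolean inputs. Then the permanent has no arithmetic circuits of polynomial size over $\mathbf R$.*

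We use two known results.

- If the permanent has such circuits, then $\mathrm{VP}=\mathrm{VNP}$ over $\mathbf R$ (Valiant 1979).
- For fixed $\Delta\ge2$, a polynomial of degree $N$ with a circuit of size $N^{O(1)}$ has a circuit of product depth $\Delta$ and size $2^{O(N^{1/\Delta}\log N)}$ (Tavenas 2015).

The way we combine them follows Koiran (2011).

*Proof.* Assume that the permanent has circuits of polynomial size, and put
$$R_N(x)=\sum_{a=0}^{2^N-1}4^{-a^2}(-x)^a.$$
At $x=16^b$, where $0\le b<2^N$, term number $a$ has absolute value $4^{b^2-(a-b)^2}$. Since $2\sum_{j\ge1}4^{-j^2}<1$, the term $a=b$ determines the sign. Hence $R_N$ has $2^N-1$ positive roots.

We obtain $R_N$ by substituting $y_j=(-x)^{2^j}$ in the polynomial
$$\sum_{e\in\{0,1\}^N}\ \prod_{i,j=0}^{N-1}\big(1+e_ie_j(4^{-2^{i+j}}-1)\big)\prod_{j=0}^{N-1}(1-e_j+e_jy_j).$$
This polynomial has degree $N$ in the variables $y_j$, and the displayed form shows that the family is in VNP over $\mathbf R$. By the two quoted results, it has circuits of product depth $\Delta$ and size $2^{O(N^{1/\Delta}\log N)}$.

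Make the substitution in such a circuit. Let $V_0$ be spanned by $1$ and the monomials $x^{2^j}$, and let $V_i$ be spanned by $V_{i-1}$ and the product gates of product depth $i$. This shows that $R_N$ has level $\Delta$ and size $S=2^{O(N^{1/\Delta}\log N)}$.

Apply theorem 1 with $B=\lfloor N/4\rfloor-2$, $J=1$ and $K=D$. We obtain $2\Delta+2$ hidden layers, $W\le100\Delta D^2$ parameters, and at least $WB/(100\Delta)$ shattered points. But
$$\log^AW=O(N^{A/\Delta}\log^AN)=o(B),$$
which contradicts the assumed upper bound. ■

## Appendix 1: Proof of lemma 3

Let $\rho_1,\dots,\rho_Z>0$ be the roots of $R$. Then $R(-\zeta)=\gamma\prod_s(\rho_s+\zeta)$ for a real constant $\gamma\ne0$. Define
$$\phi_j(w)=\sum_{s=1}^Z\arg(\rho_s+e^{w+i\alpha_j}),\qquad \psi(w)=\sum_{s=1}^Z\frac{e^w}{\rho_s+e^w},$$
where each argument is taken in $(0,\alpha_j)$. Thus $Q_j$ has the sign of $\gamma\sin\phi_j$. Differentiation gives
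$$\phi_j'(w)=\sum_s\frac{\rho_se^w\sin\alpha_j}{|\rho_s+e^{w+i\alpha_j}|^2},\qquad \psi'(w)=\sum_s\frac{\rho_se^w}{(\rho_s+e^w)^2}.$$

Since $0<\alpha_j\le1$, we have $\alpha_j/2\le\sin\alpha_j\le\alpha_j$ and $\cos\alpha_j\ge1/2$. The last inequality implies
$$\tfrac12(\rho_s+e^w)^2\le|\rho_s+e^{w+i\alpha_j}|^2\le(\rho_s+e^w)^2.$$
It follows that
$$\tfrac12\alpha_j\,\psi'\le\phi_j'\le2\alpha_j\,\psi'\qquad\text{on }\mathbf R.\tag{4}$$

By the *mass* of an open interval we mean the increase of $\psi$ over it. The whole line has mass $Z\ge19\cdot12^B>6\pi/\alpha_1$.

Suppose that an open interval $I$ has mass at least $6\pi/\alpha_j$, and let a sign $y$ be given. By (4), the function $\phi_j$ increases by at least $3\pi$ over $I$. So $\phi_j(I)$ contains two consecutive intervals of the form $(a\pi,(a+1)\pi)$ with $a$ an integer. On the preimage of one of them we have $yQ_j>0$. By (4) again, this preimage has mass at least $\pi/(2\alpha_j)$. For $j\le B$, this number equals $6\pi/\alpha_{j+1}$.

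Now let $y\in\{-1,1\}^B$. Applying the preceding step for $j=1,\dots,B$ in turn, we obtain an open interval of mass at least $6\pi/\alpha_{B+1}$ on which $y_jQ_j>0$ for all $j\le B$. The same step with $j=B+1$ shows that $Q_{B+1}$ takes both signs on this interval. Choose a compact subinterval $I_y$ on which it still takes both signs.

There are finitely many intervals $I_y$, and each set $Q_{B+1}(I_y)$ contains a neighbourhood of zero. Hence, for $\Lambda$ large enough, the map $G=\Lambda Q_{B+1}$ satisfies
$$G(I_y)\supseteq I_{y'}\qquad\text{for all }y,y'\in\{-1,1\}^B.$$

Let $y^1,\dots,y^J$ be the rows of the given array. Choose any $w_J\in I_{y^J}$. For $l=J-1,\dots,1$, choose $w_l\in I_{y^l}$ with $G(w_l)=w_{l+1}$. Then $w=w_1$ has the required property. ■

## Appendix 2: Proof of lemma 4

Let $y:T\to\{-1,1\}$ be given. Write the elements of $[JB]$ as $c_{lj}=(l-1)B+j$, with $l\in[J]$ and $j\in[B]$. The map $(u,v,c)$ is injective, so lemma 3 gives real numbers $w_{ab}$, for $a,b\in[K]$, such that
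$$y(p)\,Q_j\big(G^{l-1}(w_{ab})\big)>0\quad\text{whenever }(u,v,c)(p)=(a,b,c_{lj}).\tag{5}$$
Let $w_{uv}$ denote the function $p\mapsto w_{u(p)v(p)}$ on $T$.

*Selection.* For each $b\in[K]$, the functions
$$g_b=\sum_aw_{ab}\,1[u=a]\qquad\text{and}\qquad h_b=(v-b)^2$$
are affine combinations of (2). Fix $\eta>0$. By lemma 1, a layer of $K+2$ nodes attains the $K$ functions $e^{\eta g_b}1[h_b=0]$ together with $c$ and $c^2$. The sum of these $K$ functions is $e^{\eta w_{uv}}$. Subtract $1$, divide by $\eta$, and let $\eta\to0$. We have then attained
$$w_{uv},\quad c,\quad c^2,\quad 0.$$

*One decoding stage.* Fix $l\in[J]$, and suppose that functions $w,c,c^2,z$ are attained. We claim that $2\Delta+1$ further layers of $D$ nodes attain
$$G(w),\qquad c,\qquad c^2,\qquad z+\sum_{j=1}^B1[c=c_{lj}]\,Q_j(w).\tag{6}$$

Put $\chi_j=1[c=c_{lj}]$ for $j\le B$, and $\chi_{B+1}=1$. Put $\zeta_j=-e^{w+i\alpha_j}$. Let $V_0,\dots,V_\Delta$ be the spaces belonging to $R$. We show by induction on $e$ that $2e+1$ layers attain the real and imaginary parts of $\chi_jf(\zeta_j)$, for all $j\le B+1$ and all $f$ in the given spanning set of $V_e$. The functions $c,c^2,z$ are carried along at cost $3$ per layer.

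For $e=0$, note that $(c-c_{lj})^2$ is an affine combination of $c$ and $c^2$. By lemma 1(a), one layer attains $\chi_je^{\nu w}$ for all $j$ and all spanning monomials $x^\nu$ of $V_0$, at cost at most $(B+1)S$. The real and imaginary parts of $\chi_j\zeta_j^\nu$ are constant multiples of these functions.

For the induction step, let $f=f_1\cdots f_r$ be a spanning product of $V_e$. Since $r\ge1$ and $\chi_j$ takes only the values $0$ and $1$, we have
$$\chi_jf(\zeta_j)=\prod_{s=1}^r\chi_jf_s(\zeta_j).$$
Each $f_s$ lies in $V_{e-1}$, so the real and imaginary parts of the factors are linear combinations of functions already attained. There are at most $(B+1)S$ products to form. By lemma 2, they cost at most $4(B+1)S^4$ nodes in each of two layers.

In every layer the total cost is at most $4(B+1)S^4+3\le D$. This completes the induction. Since $R\in V_\Delta$, we have attained $\operatorname{Im}\big(\chi_jR(\zeta_j)\big)=\chi_jQ_j(w)$ for all $j\le B+1$. The claim (6) follows.

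*Conclusion.* Start with $w=w_{uv}$ and $z=0$, and apply the stages $l=1,\dots,J$ in order. The last function in (6) is then
$$\sum_{l=1}^J\sum_{j=1}^B1[c=c_{lj}]\;Q_j\big(G^{l-1}(w_{uv})\big).$$
At each $p\in T$ exactly one indicator is nonzero. By (5), the sum is nonzero and has the sign $y(p)$. As $T$ is finite, a close enough approximation by an affine combination of the last hidden layer has the same signs. We take this combination as the output. The architecture did not depend on $y$, so $T$ is shattered. ■

## Appendix 3: Proof of theorem 1 for a single input

Let $T=[K]\times[K]\times[JB]$, and let $\xi:T\to\mathbf R^{K+3}$ be the map whose coordinates are the functions (2). By lemma 4 with $\ell=0$, the architecture $(K+2,D,\dots,D)$ shatters $\xi(T)$. Fix one network for each of the finitely many sign patterns. By continuity, there is an $\epsilon_0>0$ such that these networks give the same signs when $\xi$ is replaced by any map within $\epsilon_0$ of it.

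Let $q_a$ be the polynomial of degree less than $K$ with $q_a(b)=1[a=b]$ for $b\in[K]$. Let $H$ be the Hermite interpolation polynomial of degree less than $3K$ with
$$H(b)=0,\qquad H'(b)=1,\qquad H''(b)=0\qquad(b\in[K]).$$
Thus $H(b+s)=s+O(s^3)$ as $s\to0$.

For $\eta>0$, encode $(u,v,c)$ by the real number $p=u+\eta v+\eta^2c$, and put $p'=H(p)/\eta$. Then $p'=v+\eta c+O(\eta^2)$. Hence, as $\eta\to0$,
$$q_a(p)\to1[u=a],\qquad p'\to v,\qquad (p')^2\to v^2,\qquad H(p')/\eta\to c.$$
Fix $\eta$ so small that the functions on the left are within $\epsilon_0/2$ of their limits on $T$.

By lemma 1(b), one layer of $3K$ nodes attains the functions $q_a(p)$ and $p'$. A second layer of $4K$ nodes carries the $q_a(p)$ and attains the three polynomials in $p'$. So the parameters of these two layers can be fixed so that affine combinations of the second layer are within $\epsilon_0$ of $\xi$.

Substitute these combinations for the inputs of the networks fixed above. This shows that $(3K,4K,K+2,D,\dots,D)$ shatters the $K^2JB$ numbers $p$. Its first three hidden layers have
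$$6K+4K(3K+1)+(K+2)(4K+1)\le37K^2$$
parameters. Together with (3), this gives the stated bound. ■

## REFERENCES

[NP] A disproof of the $\tau$-conjecture for Newton polygons. Preprint, arXiv:2612.49731.

Bartlett, P., Harvey, N., Liaw, C., and Mehrabian, A. 2019. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* **20**(63), 1-17.

Bartlett, P., Maiorov, V., and Meir, R. 1998. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comp.* **10**, 2159-2173.

Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. 1989. A general lower bound on the number of examples needed for learning. *Inform. Comput.* **82**, 247-261.

Hole, A. 1996. Vapnik-Chervonenkis generalization bounds for real valued neural networks. *Neural Comp.* **8**, 1277-1299.

Hrubeš, P. 2013. On the real $\tau$-conjecture and the distribution of complex roots. *Theory Comput.* **9**, 403-411.

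Karpinski, M., and Macintyre, A. 1997. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comp. Syst. Sci.* **54**, 169-176.

Koiran, P. 2011. Shallow circuits with high-powered inputs. *Proc. Innovations in Computer Science*, 309-320.

Koiran, P., and Sontag, E. 1997. Neural networks with quadratic VC dimension. *J. Comp. Syst. Sci.* **54**, 190-198.

Li, J., Reichman, D., Williams, R., and Wu, T. 2026. New gate, weight and wire complexity bounds for sigmoid neural networks. Preprint, arXiv:2611.21910.

Maass, W. 1994. Neural nets with superlinear VC-dimension. *Neural Comp.* **6**, 877-884.

Shpilka, A., and Wigderson, A. 2001. Depth-3 arithmetic circuits over fields of characteristic zero. *Comput. Complexity* **10**, 1-27.

Tavenas, S. 2015. Improved bounds for reduction to depth 4 and depth 3. *Inform. Comput.* **240**, 2-11.

Valiant, L. 1979. Completeness classes in algebra. *Proc. 11th ACM Symp. on Theory of Computing*, 249-261.
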